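# FOSI as a Diagonal Method: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The FOSI optimizer of Sivan, Gabel and Schuster takes a Newton step on a small subspace and a first-order step on its complement. Its stochastic convergence theorem was proved by a spectral analysis of the preconditioner, followed by an appeal to stochastic quasi-Newton theory. We give a proof that needs neither. In a redundant system of coordinates that preserves lengths, FOSI's step is a diagonal scaling, and the usual telescoping argument for gradient descent then gives the rate. The proof uses no external convergence result. It covers nonconvex objectives, inaccurate or stale Lanczos output, and any initial step size. We also show that none of the three conventions adopted in the original proof can be dropped.

## 1 Introduction

Suppose we wish to minimize a smooth, possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ from sampled derivatives. FOSI (Sivan et al., 2024) estimates a few extreme eigenpairs of the Hessian. It takes a scaled Newton step in their span and leaves the remaining directions to a base optimizer, BaseOpt. Its main guarantee, Lemma 2 of that paper, says that step sizes proportional to $t^{-\beta}$, with $\beta\in(1/2,1)$, bring the average expected squared gradient norm below $\epsilon$ in $O(\epsilon^{-1/(1-\beta)})$ iterations.

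The two halves of the step are diagonal in different bases: the Newton half in the estimated eigenvectors, and BaseOpt in the coordinate axes. The original proof, which is the only one we know of, expresses both in an eigenbasis of the Hessian. This turns BaseOpt's diagonal into a dense matrix, whose spectral bounds must then be recovered by eigenvalue interlacing. The rate itself is imported from Wang et al. (2017).

**Our Contributions.** We keep both sets of coordinates side by side, so that the whole step is diagonal and its bounds can be read off its entries. This gives:

- A self-contained proof of the convergence theorem (Theorem 3), consisting of one matrix identity and one telescoping sum. The entire argument is Appendices A.1 and A.3.
- The other formal results of Sivan et al., each by substitution into the same identity (Lemma 2).
- Counterexamples showing that the conventions stated inside the original proof must be regarded as part of the theorem (Lemma 4).

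The telescoping argument is classical, and §5 credits its sources.

## 2 Background and Notation

Let $f(\theta)=\mathbb E_x[F(\theta,x)]$, where $F$ is twice differentiable in $\theta$, and fix a starting point $\theta_1$. Iteration $t$ draws a batch $b_t$, and $g_t$ is the average of $\nabla_\theta F(\theta_t,x)$ over it. We write $\mathbb E_t$ for expectation conditioned on everything that precedes this draw. Norms are Euclidean or spectral, and $[\cdot,\cdot]$ denotes concatenation when applied to vectors or matrices.

**Spectrum estimation.** From time to time, FOSI runs the Lanczos algorithm on a batch Hessian $H$. This produces a matrix $U$ with orthonormal columns, together with $U^THU$. FOSI keeps the $k$ largest and $\ell$ smallest eigenvalues $\widehat\lambda_i$ of $U^THU$. It multiplies the corresponding orthonormal eigenvectors by $U$ to get the columns $\widehat v_i$ of a matrix $\widehat V$. As in the original analysis, arithmetic is exact. However poorly these pairs approximate the eigenpairs of $H$, by construction

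$$\widehat V^T\widehat V=I,\qquad \widehat\lambda_i=\widehat v_i^{\,T}H\,\widehat v_i. \tag{1}$$

The Newton weights are $u_i=1/(|\widehat\lambda_i|+e_i)$, where $e_i\in[0,1]$ is the safeguard against division by zero. During warmup we regard $\widehat V$ as having no columns.

**The update step.** Let $\operatorname{diag}(\mathbf q)$ be BaseOpt's positive definite inverse preconditioner. Given a gradient $g$ and learning rates $\alpha,\eta>0$, FOSI computes

$$
\begin{aligned}
g^{\parallel}&=\widehat V\widehat V^Tg, & d^{\parallel}&=-\alpha\,\widehat V\operatorname{diag}(\mathbf u)\widehat V^Tg^{\parallel},\\
d_b&=-\eta\operatorname{diag}(\mathbf q)(g-g^{\parallel}),\qquad & d^{\perp}&=d_b-\widehat V\widehat V^Td_b,
\end{aligned}
\tag{2}
$$

and adds $d^\parallel+d^\perp$ to $\theta$. Its inverse preconditioner $P^{-1}$ is the matrix for which this step equals $-P^{-1}g$.

## 3 FOSI as a Diagonal Method

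We begin by rewriting the update (§3.1). From it we derive the structure of the preconditioner (§3.2) and, independently, the convergence rate (§3.3).

### 3.1 Lifting the Update Step

Describe a vector by $n+k+\ell$ numbers: its coefficients along $\widehat V$, followed by the ordinary coordinates of what remains.

**Lemma 1.** *Let $\widehat V$ be any matrix with orthonormal columns, and set*

$$\Pi=I-\widehat V\widehat V^T,\qquad J=\begin{pmatrix}\widehat V^T\\ \Pi\end{pmatrix},\qquad D=\operatorname{diag}([\alpha\mathbf u,\eta\mathbf q]).$$

*Then:*

1. *$J^TJ=I$ and $P^{-1}=J^TDJ$.*
2. *If the diagonal entries of $D$ lie between $a>0$ and $b$, then $v^TP^{-1}v\ge a\|v\|^2$ and $\|P^{-1}v\|\le b\|v\|$ for every $v$.*

The proof, in Appendix A.1, is a direct reading of (2). The Hessian plays no part in it.

### 3.2 Preconditioner Analysis

The next lemma collects Lemmas 1, 3 and 4 of Sivan et al. It is not used in our convergence proof.

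**Lemma 2.** *Let $H=V\operatorname{diag}([\widehat{\boldsymbol\lambda},\check{\boldsymbol\lambda}])V^T$ with $V=[\widehat V,\check V]$ orthogonal. Suppose that $\widehat\lambda_i>0$ and $u_i=1/\widehat\lambda_i$ for all $i$. Then:*

1. *$P^{-1}=V\begin{pmatrix}\alpha\operatorname{diag}(\mathbf u)&0\\0&\eta M\end{pmatrix}V^T$, where $M=\check V^T\operatorname{diag}(\mathbf q)\check V$.*
2. *$P$ is symmetric and positive definite.*
3. *$P^{-1}H\widehat V=\alpha\widehat V$.*
4. *If $\mathbf q=\mathbf 1$, then $M=I$ and $P^{-1}H\check V=\eta\check V\operatorname{diag}(\check{\boldsymbol\lambda})$. If also $\check{\boldsymbol\lambda}$ has entries $\lambda_{k+1}\ge\dots\ge\lambda_{n-\ell}>0$, the condition number of $P^{-1}H$ is*
$$\frac{\max\{\alpha,\eta\lambda_{k+1}\}}{\min\{\alpha,\eta\lambda_{n-\ell}\}}.$$

See Appendix A.2 for the proof. The three cases in their Lemma 4 result from comparing this ratio with $\lambda_1/\lambda_n$ when $\alpha$ lies below, between, or above $\eta\lambda_{n-\ell}$ and $\eta\lambda_{k+1}$.

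### 3.3 Convergence in the Stochastic Setting

Sivan et al. fix three conventions in the course of their proof (their Appendix A.5), and we use the same ones.

- **(C1) Common step size.** At iteration $t$, both $\alpha$ and $\eta$ equal $\eta_t$.
- **(C2) Delay.** The $\widehat V,\mathbf u,\mathbf q$ used at iteration $t$ are determined before $b_t$ is drawn.
- **(C3) Uniform positivity.** For some constant $\delta>0$, all entries of $\mathbf u$ and $\mathbf q$ are at most $1/\delta$.

Their text describes the delay in BaseOpt as reusing the previous $d_b$. The recursion they analyze applies a matrix determined by earlier batches to the current gradient, without momentum. That recursion is (2) under (C2).

**Theorem 3** (Sivan et al., 2024, Lemma 2). *Run FOSI under (C1)–(C3) with $\eta_t=\eta_1t^{-\beta}$, for any $\eta_1>0$ and $\beta\in(1/2,1)$. Assume:*

1. *$\nabla f$ is $L$-Lipschitz and $f\ge f_{\rm low}$ for a real number $f_{\rm low}$.*
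2. *Each sample $x$ in $b_t$ is independent of the past, with $\mathbb E_t\nabla_\theta F(\theta_t,x)=\nabla f(\theta_t)$ and $\mathbb E_t\|\nabla_\theta F(\theta_t,x)-\nabla f(\theta_t)\|^2\le\sigma^2$.*
3. *$\|\nabla^2F(\theta,x)\|\le z$ for all $\theta,x$, and the entries $1/q_i$ of BaseOpt's preconditioner are at most $z$.*

*Then there is a constant $C$ such that, for every $N\ge1$,*

$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla f(\theta_t)\|^2\le C\,N^{\beta-1}.$$

*In particular, $N=O(\epsilon^{-1/(1-\beta)})$ iterations make the left side at most $\epsilon$.*

*Moreover, let $Z$ be any upper bound on all the numbers $1/u_i$ and $1/q_i$; the value $z+1$ always works. If $\eta_1\le\delta^2/(LZ)$, one can take*

$$C=\frac{2Z\,(f(\theta_1)-f_{\rm low})}{\eta_1}+\sigma^2\sum_{t\ge1}t^{-2\beta}.$$

The proof is in Appendix A.3. By Lemma 1, each step decreases $f$ in expectation by a multiple of $\eta_t\|\nabla f(\theta_t)\|^2$, up to terms of order $\eta_t^2$. Summing these decreases gives the bound. The original proof treats one tuned value of $\eta_1$, whereas Theorem 3 allows every constant of proportionality.

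## 4 Evaluation

We compare the two proofs, then examine whether the conventions can be removed.

### 4.1 Comparison to the Original Proof

The table includes the work done inside the theorem that the original proof cites. We number the results of Wang et al. as in their arXiv version. The theorem that Sivan et al. call 2.8 is Theorem 2.3 there.

| Task | Original route | This paper |
|---|---|---|
| Describe the step | Block form in a full Hessian eigenbasis | $P^{-1}=J^TDJ$ |
| Show positive definiteness | Facts on principal submatrices, block matrices and congruence | Contained in the next row |
| Bound the preconditioner | Eigenvalue interlacing | $J^TJ=I$ |
| Bound the Lanczos values | Cited result on Lanczos estimates | Definition (1) |
| Bound one step | Smoothness inequality | Same |
| Bound $\mathbb Ef(\theta_t)$ uniformly in $t$ | Auxiliary supermartingale (Wang et al., Theorem 2.1) | Not needed |
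| Pass to the unweighted average | Summation by parts (Wang et al., Theorem 2.3) | $\eta_t\ge\eta_N$ for $t\le N$ |

The savings in the last two rows come from known analyses of SGD. Those analyses take the bounds on the search direction as given, so using them alone would leave the first four rows in place. Lemma 1 and (1) replace that part.

The block form is also stated for convex $f$ and exact eigenvectors of the current Hessian, and the convergence theorem assumes neither. Lemma 1 applies directly to the vectors that the algorithm computes.

### 4.2 Necessity of the Conventions

**Lemma 4.** *If any one of (C1), (C2), (C3) is omitted, there is an instance with a strongly convex quadratic $f$ on $\mathbb R^2$ that satisfies all the other hypotheses of Theorem 3 and has*

$$\inf_{t\ge2}\mathbb E\|\nabla f(\theta_t)\|^2>0.$$

*For (C2), this can happen when only BaseOpt's weights depend on the current batch. It can also happen when only the spectrum estimate does.*

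Appendix B gives the examples. Thus the original statement is false if it is read without the conventions of its proof.

## 5 Related Work

The algorithm and the results reproved in Lemma 2 and Theorem 3 are due to Sivan et al. (2024). Gu et al. (2025) develop a distributed version of the algorithm. The rate for general bounded preconditioners that are determined by the past is due to Wang et al. (2017).

Telescoping the smoothness inequality follows Ghadimi & Lan (2013) and Bottou et al. (2018, §4.3). Wang et al. also use it in their Theorem 2.4, for a randomly selected iterate. For plain SGD, Yang et al. (2023) bound the unweighted average with an arbitrary initial step size. They show that the constant can be exponentially large when that step is too big. We claim no novelty for these techniques.

Lemma 1 has precedents in numerical linear algebra. With exact positive eigenpairs and $\alpha=1$, FOSI's matrix has the form of a balancing or limited memory preconditioner (Mandel, 1993; Gratton et al., 2011). Proving positivity by splitting a quadratic form into two nonnegative parts is familiar from BFGS (Nocedal & Wright, 2006). Representing a preconditioner by a simpler operator on a larger space is the idea of the fictitious space method (Nepomnyaschikh, 1991). Our observation is that for FOSI the embedding is an isometry and the larger operator is diagonal, which makes a spectral analysis unnecessary.

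It is well known that adaptive weights computed from the current sample can bias the update (Reddi et al., 2018; Li & Orabona, 2019; Nayak et al., 2026). Our two examples for (C2) are instances of this effect.

## 6 Discussion and Future Work

FOSI's convergence guarantee needs only orthonormal vectors and bounded positive weights, all chosen before the batch is drawn. The accuracy of the eigenvectors never enters, so the theorem does not by itself explain FOSI's observed speedup. Like the original proof, ours does not treat momentum. It would be useful to have a stochastic bound that includes momentum and improves with the quality of the spectrum estimate.

# Appendix

## A FOSI as a Diagonal Method

### A.1 Lifting the Update Step

*Proof of Lemma 1.* Since $\Pi$ is an orthogonal projection, $J^TJ=\widehat V\widehat V^T+\Pi=I$. In (2) we have $\widehat V^Tg^\parallel=\widehat V^Tg$ and $g-g^\parallel=\Pi g$, so

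$$P^{-1}=\alpha\widehat V\operatorname{diag}(\mathbf u)\widehat V^T+\eta\,\Pi\operatorname{diag}(\mathbf q)\Pi=J^TDJ. \tag{3}$$

Because $J$ preserves lengths, $v^TP^{-1}v=\sum_iD_{ii}(Jv)_i^2\ge a\|v\|^2$ and $\|P^{-1}\|\le\|D\|\le b$. ∎

### A.2 Preconditioner Analysis

*Proof of Lemma 2.* Substituting $\Pi=\check V\check V^T$ in (3) gives claim 1. Claim 2 follows from Lemma 1, since $D$ has a positive diagonal. Multiplying claim 1 by the decomposition of $H$ gives

$$P^{-1}H=V\begin{pmatrix}\alpha I&0\\0&\eta M\operatorname{diag}(\check{\boldsymbol\lambda})\end{pmatrix}V^T,$$

which proves claim 3. When $\mathbf q=\mathbf 1$ we have $M=\check V^T\check V=I$. The display is then an eigendecomposition, and claim 4 follows. ∎

### A.3 Convergence in the Stochastic Setting

*Proof of Theorem 3.* A batch Hessian is an average of matrices of norm at most $z$, so (1) gives $|\widehat\lambda_i|\le z$. Hence $Z=z+1$ is a valid choice, and all entries of $\mathbf u$ and $\mathbf q$ lie between $1/Z$ and $1/\delta$. By (C1), Lemma 1 applies to $P_t^{-1}$ with $a=\eta_t/Z$ and $b=\eta_t/\delta$.

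Integrating the Lipschitz gradient along a segment gives $f(\theta+d)\le f(\theta)+\nabla f(\theta)^Td+\frac L2\|d\|^2$. Take $\theta=\theta_t$ and $d=-P_t^{-1}g_t$. By (C2), $P_t^{-1}$ is constant under $\mathbb E_t$. By assumption 2, $\mathbb E_tg_t=\nabla f(\theta_t)$ and $\mathbb E_t\|g_t\|^2\le\|\nabla f(\theta_t)\|^2+\sigma^2$. With $K=L/(2\delta^2)$, Lemma 1 therefore yields

$$\mathbb E_tf(\theta_{t+1})\le f(\theta_t)-\frac{\eta_t}{Z}\|\nabla f(\theta_t)\|^2+K\eta_t^2\big(\|\nabla f(\theta_t)\|^2+\sigma^2\big). \tag{4}$$

Put $G_t=\mathbb E\|\nabla f(\theta_t)\|^2$. Each $G_t$ is finite by induction, because $\|\nabla f(\theta_{t+1})\|\le\|\nabla f(\theta_t)\|+L\eta_t\|g_t\|/\delta$. By (4) and $f\ge f_{\rm low}$, so is each $\mathbb Ef(\theta_t)$. Taking expectations in (4) and summing, we get for every $N$

$$\sum_{t=1}^N\Big(\frac1Z-K\eta_t\Big)\eta_tG_t\le f(\theta_1)-f_{\rm low}+K\sigma^2\sum_{t\ge1}\eta_t^2=:B,$$

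and $B<\infty$ since $\beta>1/2$. The factor in parentheses is at least $1/(2Z)$ for all but finitely many $t$, so $S=\sum_{t\ge1}\eta_tG_t$ is finite. As $\eta_t\ge\eta_N$ for $t\le N$,

$$\frac1N\sum_{t=1}^NG_t\le\frac{S}{N\eta_N}=\frac{S}{\eta_1}\,N^{\beta-1}.$$

This proves the rate with $C=S/\eta_1$. If $\eta_1\le\delta^2/(LZ)=1/(2KZ)$, the factor is at least $1/(2Z)$ for every $t$. Then $S\le2ZB$, and $2KZ\eta_1\le1$ gives the stated value of $C$. ∎

## B Necessity of the Conventions

*Proof of Lemma 4.* Write $\theta=(s,y)$ and let $f=s^2+y^2/2$, so that

$$G_t:=\mathbb E\|\nabla f(\theta_t)\|^2=4\,\mathbb Es_t^2+\mathbb Ey_t^2.$$

Use $k=1$, $\ell=0$, batches of one sample, no warmup, and a spectrum estimate at every iteration. Take $z=3$, $\delta=1/2$ and any $\eta_1\in(0,1/2]$.

Every sample Hessian below is $\operatorname{diag}(h,1)$ with $3/2\le h\le5/2$. Started from $(1,1)/\sqrt2$, Lanczos finishes in two steps with exact eigenpairs. No safeguard is needed, so $\widehat V=\pm(1,0)^T$ and $u=1/h$.

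In the first three examples, $x$ is uniform on $\{-1,1\}$, $F=f+x(s+y)$, and $\mathbf q=q_t\mathbf 1$. Assumptions 1 and 2 hold, $h=2$, and (2) becomes

$$s_{t+1}=s_t-\alpha\,(s_t+x_t/2),\qquad y_{t+1}=y_t-\eta_tq_t\,(y_t+x_t).$$

**Without (C1).** Keep $\alpha>0$ constant and let $q_t=1$. The conditional variance of $s_{t+1}$ is $\alpha^2/4$, so $G_{t+1}\ge\alpha^2$.

**Without (C3).** Let $q_t=1/\eta_t$. BaseOpt's preconditioner $\eta_tI$ is positive definite, with entries at most $z$. Now $y_{t+1}=-x_t$, so $G_{t+1}\ge1$.

**Without (C2), for BaseOpt.** BaseOpt receives the vector $(0,w)$ with $w=y_t+x_t$. Let it choose $q_t=2$ if $w>0$ and $q_t=1$ otherwise. Then $q_tw=\max\{w,2w\}$, so

$$\mathbb E_t[q_tw]\ge\tfrac12\cdot2(y_t+1)+\tfrac12(y_t-1)=\tfrac32\big(y_t+\tfrac13\big).$$

Hence $\mathbb Ey_{t+1}+\frac13\le(1-\frac32\eta_t)(\mathbb Ey_t+\frac13)$, where $1-\frac32\eta_t>0$. Starting from $y_1=-1/3$, we get $\mathbb Ey_t\le-1/3$, and so $G_t\ge1/9$ for all $t$.

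**Without (C2), for the spectrum estimate.** Let $\mathbf q=\mathbf 1$ and run Lanczos on the current sample. A sample is now a pair $(x,\omega)$, with $x$ as before and $\omega$ independent and uniform between $0$ and $2\pi$. Set

$$F=f+xs-\frac{1+x}{4}\cos(s+\omega).$$

Then $\mathbb EF=f$, and the gradient noise has mean zero and norm at most $3/2$. Also $h=2+\frac{1+x}4\cos(s+\omega)$, which lies in the required range. The first coordinate follows $s_{t+1}=s_t-\eta_t\,\partial_sF/h$.

Put $\kappa=\mathbb E[1/(2+\frac12\cos\omega)]$, which exceeds $1/2$ by the strict Jensen inequality. Given the past, $s_t+\omega$ is uniform modulo $2\pi$. The sine term in $\partial_sF/h$ is odd in this angle, so it averages to zero. Averaging over $x=\pm1$ gives

$$\mathbb E_t\Big[\frac{\partial_sF}{h}\Big]=\frac{\kappa(2s_t+1)}2+\frac{2s_t-1}4=\Big(\kappa+\frac12\Big)(s_t-s^*),\qquad s^*=-\frac{2\kappa-1}{4\kappa+2}\ne0.$$

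Starting from $s_1=s^*$, we get $\mathbb Es_t=s^*$, and so $G_t\ge4(s^*)^2$ for all $t$. ∎
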